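\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\tW}{\widetilde W}
\newcommand{\e}{\varepsilon}
\newcommand{\m}{\mathfrak m}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}

\title{Stability of equilibrium strategies under best response in dynamic mean-variance problems with a random interest rate}
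\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the dynamic mean-variance problem with constant risk aversion in a complete market with one risky asset and bounded random coefficients. We ask whether its unique open-loop equilibrium is reached when the investor's selves repeatedly best respond to each other. Let $S$ bound the absolute Sharpe ratio times the square root of the horizon, and let $\nu$ bound the oscillation of the accumulated interest rate. With step size $\alpha\in(0,1]$, the iteration converges in $L^2$ from every initial strategy if $\nu$ is below an absolute constant times $\exp\{-S^2/(2(2-\alpha)^2)\}$. For large $S$ this condition is sharp up to the constant, even among markets with constant Sharpe ratio, and an oscillation of order $e^{-S^2/8}$ can defeat all step sizes at once. For fixed $S>0$, the worst-case rate of the undamped iteration is asymptotic to $S/\sqrt{2\log(1/\nu)}$ as $\nu\to0$. In contrast, if the zero-coupon bond hedge is kept in feedback form during the revisions, the undamped iteration converges for all $\nu$ below an absolute constant, whatever $S$ is.
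\end{abstract}

\section{Introduction}

The dynamic version of Markowitz's problem is time inconsistent: a plan that is optimal today is abandoned tomorrow. A common remedy is to regard the investor at each date as a separate player, or self, and to look for a strategy from which no self wants to deviate. Closed-loop equilibria of this game were studied in \cite{BC,BMZ,W2}. Open-loop equilibria were introduced by Hu, Jin and Zhou \cite{HJZ1}, who proved uniqueness for a deterministic interest rate in \cite{HJZ2}. For a random interest rate and constant risk aversion, existence is due to Wei and Wang \cite{WW} and uniqueness to Wang \cite{W}.

Uniqueness does not explain how the selves arrive at the equilibrium. The simplest explanation is Cournot's: start from any plan, let every self reply optimally to it, and repeat. This is also the natural algorithm for computing the equilibrium. Convergent iterations of this kind are known for time-inconsistent stopping \cite{HN} and for feedback policies in an entropy-regularized mean-variance model \cite{DDJ}. We know of no corresponding study for open-loop equilibria with a random interest rate.

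Two features of \cite{W} suggest the question. First, the variational inequality obtained there is strictly convex in the deviation, so it defines a best response to \emph{every} strategy. Second, it is observed there that a random interest rate makes the equilibrium depend on wealth, even under constant risk aversion. With a deterministic rate, a self reacts only to later selves. Best response is then the Picard iteration of a linear backward stochastic differential equation (BSDE), which converges faster than any geometric sequence (see \cite{PP,HKN}). With a random rate, a self also reacts to earlier selves, through the wealth they leave. An error can now travel around a loop. How much interest rate risk does it take for this loop to amplify errors?

We answer this question for the market of \cite{W} with constant risk aversion. Suppose the Sharpe ratio satisfies $|\theta|\sqrt T\le S$, and $\int_0^Tr\,ds$ takes its values in an interval of length $\nu$. Let each self move a fraction $\alpha\in(0,1]$ of the way to its best response. For large $S$, the largest $\nu$ that guarantees convergence in all such markets is, up to absolute constant factors,
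\[
\exp\Big\{-\frac{S^2}{2(2-\alpha)^2}\Big\}
\]
(Theorem \ref{main}). Thus exponentially little interest rate risk can make the unique equilibrium unstable. Damping improves the exponent from $S^2/2$ towards $S^2/8$, and no further. Theorem \ref{rate} gives the asymptotically exact worst-case rate for $\alpha=1$, fixed $S$ and $\nu\to0$. Theorem \ref{feedback} shows that the dependence on $S$ disappears if the revisions are made in the feedback coordinates of the equilibrium operator of \cite{W}.

That small perturbations can move the spectrum of a quasinilpotent operator a long way is familiar from the theory of pseudospectra \cite{TE}. Here, however, only perturbations generated by an interest rate are allowed, and we must find out what they can do. For convergence we eliminate time intervals one by one from the end, as in the decoupling method for forward-backward equations \cite{De}. For divergence we construct markets in which the same elimination is governed by the viscous Burgers equation with complex values. That this equation blows up at the zeros of complex caloric functions is known; see Pol\'a\v cik and \v Sver\'ak \cite{PS}.

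Section 2 formulates the problem. Section 3 locates the spectrum of the best-response operator. Section 4 derives the results on convergence, and Section 5 concludes.

\section{Preliminary notations and problem formulation}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, let $(\cF_t)$ be its augmented natural filtration, and put $\E_t=\E[\,\cdot\,|\cF_t]$. For an interval $I$, let $\cH(I)$ be the space of progressive processes with $\|\pi\|^2:=\E\int_I|\pi|^2ds<\infty$, and let $\cH=\cH([0,T])$. Spaces are complexified when we discuss spectra, and $\rho(\cdot)$ is the spectral radius. The letter $K$ denotes an absolute constant that may change from line to line.

For $\eta\in L^2(\cF_T)$, define $Z[\eta]\in\cH$ by $\eta=\E\eta+\int_0^TZ[\eta]\,dW$. Let $\|\zeta\|_*^2=\sup_\tau\|\E_\tau\int_\tau^T|\zeta|^2ds\|_\infty$, where $\tau$ ranges over stopping times. Then $\|Z[\eta]\|\le\|\eta\|_2$ and $\|Z[\eta]\|_*\le\|\eta\|_\infty$. We use two standard inequalities, valid for continuous adapted $Y$:
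\begin{equation}\label{bmo}
\|Y\zeta\|\le\|\zeta\|_*\,\big\|\sup\nolimits_t|Y_t|\big\|_2,\qquad
\Big\|\int_0^T|\pi\zeta|\,ds\Big\|_2\le2\|\zeta\|_*\|\pi\|.
\end{equation}
The first follows by integrating by parts against the running maximum of $|Y|^2$. The second follows from the first by duality and Doob's inequality.

The market consists of a bank account with rate $r$ and a risky asset with volatility $\sigma$ and expected return $r+\sigma\theta$. We always assume (H0) below, while (H1) fixes the notation for the size of the coefficients.

\medskip
\noindent(H0) The processes $r,\theta,\sigma,1/\sigma$ are progressive and bounded.

\smallskip
\noindent(H1) $S>0$, $|\theta|\sqrt T\le S$, and $\esssup\int_0^Tr\,ds-\essinf\int_0^Tr\,ds\le\nu$.
\medskip

Put $\tW=W+\int_0^\cdot\theta\,ds$, and let $\mathbb Q$ be the equivalent measure under which $\tW$ is a Brownian motion. If the amount $u\in\cH$ is held in the risky asset, wealth satisfies
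\[
dX=rX\,ds+\sigma u\,d\tW,\qquad X_0=x_0 .
\]
For a constant $\gamma\ge0$, the self at time $t$ wants to minimize $J_t(u)=\Var_t[X_T]-\gamma\E_t[X_T]$.

\begin{definition}
A strategy $u\in\cH$ is an \emph{open-loop equilibrium} if, for almost every $t$ and every $v\in L^2(\cF_t)$,
\[
\liminf_{\e\downarrow0}\e^{-1}\big[J_t(u+v1_{[t,t+\e]})-J_t(u)\big]\ge0\quad\text{a.s.}
\]
\end{definition}

In \cite{HJZ2,W} the inequality is required for every $t$. An equilibrium in that sense is one in ours, so it equals the strategy $u^*$ of Lemma \ref{unique} below.

We work with discounted quantities. Put
\[
B_t=e^{\int_0^tr\,ds},\quad B=B_T,\quad b_t=\E_tB,\quad c_t=\E_tB^2,\quad
D[\eta]_t=Z[\eta]_t+\theta_t\E_t\eta .
\]
The map $u\mapsto\pi$, $\pi_t=\sigma_tu_t/B_t$, is an isomorphism of $\cH$, and $X_T=B(x_0+\int_0^T\pi\,d\tW)$. Define
\begin{equation}\label{Gamma}
\Gamma^u_t=D[BX_T]_t-\big(\E_tX_T+\tfrac\gamma2\big)D[B]_t .
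\end{equation}
By \eqref{bmo}, $\Gamma^u\in\cH$. The next two lemmas are essentially contained in \cite{W,WW}. We include short proofs in the present notation.

\begin{lemma}\label{expansion}
Let $u\in\cH$ and $k_t=\sigma_t/B_t$. For almost every $t$ and every $v\in L^2(\cF_t)$,
\begin{equation}\label{exp}
\lim_{\e\downarrow0}\e^{-1}\big[J_t(u+v1_{[t,t+\e]})-J_t(u)\big]=2\Gamma^u_tk_tv+c_tk_t^2v^2\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Terminal wealth changes by $vBM_\e$, where $M_\e=\int_t^{t+\e}k\,d\tW$. So the cost changes by
\[
2v\E_t\big[(X_T-\E_tX_T-\tfrac\gamma2)BM_\e\big]+v^2\E_t[c_{t+\e}M_\e^2]-v^2(\E_t[BM_\e])^2 .
\]
For $\eta\in L^2$ we have $\E_t[\eta M_\e]=\E_t\int_t^{t+\e}kD[\eta]\,ds$. For $f\in\cH$ and almost every $t$, we have $\e^{-1}\E_t\int_t^{t+\e}f\,ds\to f_t$ a.s. This follows from Lebesgue's differentiation theorem and conditional dominated convergence, with the Hardy--Littlewood maximal function of $f$ as majorant. Hence the first term is $2\e\Gamma^u_tk_tv+o(\e)$ and the third is $O(\e^2)$. In the second, Cauchy--Schwarz allows us to replace $c_{t+\e}$ by $c_t$ and $\tW$ by $W$, at a cost of $o(\e)$. What remains is $\e c_tk_t^2v^2+o(\e)$.
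\end{proof}

Minimizing \eqref{exp} over $v$ leads to the following notion.

\begin{definition}
The \emph{best response} to $u\in\cH$ is $\cR u=u-\Gamma^u/(kc)\in\cH$. The \emph{best-response iteration} with step size $\alpha\in(0,1]$ is
\begin{equation}\label{iter}
u^{j+1}=(1-\alpha)u^j+\alpha\cR u^j,\qquad u^0\in\cH .
\end{equation}
\end{definition}

By Lemma \ref{expansion}, $u$ is an equilibrium if and only if $\Gamma^u=0$, that is, $\cR u=u$.

\begin{lemma}\label{unique}
There is exactly one open-loop equilibrium $u^*$.
\end{lemma}

\begin{proof}
Put $\ell=Z[B]/b$, so that $\|\ell\|_*<\infty$. Given $u$, let $N_t=\E_t[BX_T]/b_t$ and $U_t=\E_tX_T+\gamma/2-N_t$. Both have square integrable suprema. It\^o's formula gives $dN=\zeta(dW-\ell\,dt)$ for some $\zeta$, and $\Gamma^u=b[\zeta-(\theta+\ell)U]$. So at an equilibrium $U$ has drift $\ell(\theta+\ell)U$.

For the difference of two equilibria we have $U_T=0$. Since $\ell(\theta+\ell)\ge-\theta^2/4$, the process $e^{\|\theta\|_\infty^2t/2}U_t^2$ is a submartingale. Hence $U=0$ and $\zeta=0$, and the terminal wealths differ by a constant. This constant is zero because $\E^{\mathbb Q}[X_T/B]=x_0$ for both strategies. Therefore the strategies agree.

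For existence, take the bounded process $U_t=\frac\gamma2\E_t\exp(-\int_t^T\ell(\theta+\ell)ds)$ and put $N=N_0+\int_0^\cdot(\theta+\ell)U(dW-\ell\,ds)$. By \eqref{bmo}, $\sup|N|\in L^2$. Choose $N_0$ so that $\E^{\mathbb Q}[N_T/B]=x_0$, and let $u\in\cH$ replicate $N_T$. The processes $bN$ and $N+U$ are martingales. Hence $N$ and $U$ are the processes attached to $u$ above, and $\Gamma^u=0$.
\end{proof}

In the variable $\pi$, each step of \eqref{iter} multiplies the error $u^j-u^*$ by $1-\alpha+\alpha\cT$, where $\cT$ is the bounded operator
\begin{equation}\label{T}
\cT=1-c^{-1}\cG,\qquad \cG\pi=D[B^2V]-\E_\cdot[BV]\,D[B],\qquad V=\int_0^T\pi\,d\tW .
\end{equation}

\begin{remark}\label{normal}
The operator $\cT$ depends only on $\theta$ and $B$, and it does not change when $B$ is multiplied by a positive constant. From now on we normalize $\E B=1$. If (H1) holds with $\nu\le1$, then
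\[
|B^{\pm1}-1|\le2\nu,\qquad |B^2-1|\le7\nu .
\]
We may also change the unit of time by Brownian scaling, which replaces $(T,\theta)$ by $(T/\tau,\sqrt\tau\,\theta)$. This preserves $S$, $\nu$ and the spectrum of $\cT$.
\end{remark}

\section{The spectrum of the best-response operator}

In this section we study the invertibility of $1-w\cT$ for $w\in\mathbb C$. We begin with a way of removing a final time interval.

Fix $w$. Let $I=[s,t]$, and let $n,a$ be bounded complex $\cF_t$-measurable random variables. For $V\in L^2(\cF_t)$ and $\pi\in\cH(I)$, put
\[
L_{n,a}V=D[nV]-\E_\cdot[aV]\,D[B],\qquad
\cA^I_{n,a}\pi=\Big[wL_{n,a}\Big(\int_I\pi\,d\tW\Big)+(1-w)c\pi\Big]\Big|_I .
\]
These operators are bounded by \eqref{bmo}, and
\begin{equation}\label{AT}
c(1-w\cT)=\cA^{[0,T]}_{B^2,B}.
\end{equation}
For $p\in\cH(I)$ let $[p]^2=\|\E_s\int_I|p|^2\|_\infty$. We call $p$ a \emph{continuation} of $(n,a)$ on $I$ if $[p]<\infty$ and
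\begin{equation}\label{cont}
wL_{n,a}V+(1-w)cp=0\ \text{ on }I,\qquad\text{where }V=1+\int_Ip\,d\tW .
\end{equation}
Its \emph{output} is the bounded pair $(n',a')=(\E_s[nV],\E_s[aV])$. For an operator $\cA$, write $\m(\cA)=\inf_{\|\pi\|=1}\|\cA\pi\|$.

\begin{lemma}\label{reduce}
Let $s>0$, and suppose $(n,a)$ has a continuation on $I=[s,t]$ with output $(n',a')$.
\begin{itemize}
\item[(i)] $\m(\cA^{[0,t]}_{n,a})\le\m(\cA^{[0,s]}_{n',a'})$.
\item[(ii)] If $\cA^{[0,s]}_{n',a'}$ and $\cA^I_{n,a}$ are invertible, so is $\cA^{[0,t]}_{n,a}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\pi\in\cH([0,s])$ put $\xi=\int_0^s\pi\,d\tW$ and $\mathcal J\pi=\pi1_{[0,s]}+\xi p1_{(s,t]}$. The map $\mathcal J$ is bounded, $\|\mathcal J\pi\|\ge\|\pi\|$, and $\int_0^t\mathcal J\pi\,d\tW=\xi V$. Now $L_{n,a}(\xi V)$ equals $\xi L_{n,a}V$ on $I$ and $L_{n',a'}\xi$ on $[0,s]$. Hence
\[
\cA^{[0,t]}_{n,a}\mathcal J\pi=\big(\cA^{[0,s]}_{n',a'}\pi\big)1_{[0,s]},
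\]
which gives (i). The map $(\pi,\pi')\mapsto\mathcal J\pi+\pi'1_I$ is an isomorphism from $\cH([0,s])\oplus\cH(I)$ onto $\cH([0,t])$. Composed with it, $\cA^{[0,t]}_{n,a}$ is block triangular, with the two operators of (ii) on the diagonal.
\end{proof}

The next lemma describes the unperturbed case. Indeed, if $n=a=B=1$, then $\cA^I_{n,a}$ is the operator $\cA_\kappa$ below with $\kappa=w\theta$.

\begin{lemma}\label{bsde}
Let $\kappa$ be a bounded complex progressive process on $I=[s,t]$. The operator $\cA_\kappa\zeta=\zeta+Z[\int_I\kappa\zeta]$ is invertible on $\cH(I)$, and $\|\cA_\kappa^{-1}\|$ is bounded in terms of an upper bound for $\|\kappa\|_\infty^2|I|$. For bounded $\cF_t$-measurable $\eta$, the process $\zeta=\cA_\kappa^{-1}Z[\eta]$ is the integrand in the BSDE
\begin{equation}\label{BSDE}
dY=\zeta\,(dW+\kappa\,dt'),\qquad Y_t=\eta,
\end{equation}
and
\begin{equation}\label{sup}
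|Y_s|=\Big|\E_s\eta-\E_s\int_I\kappa\zeta\Big|\le e^{\|\Im\kappa\|^2_\infty|I|/2}\,\|\eta\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Every $g\in\cH(I)$ equals $Z[\eta]$ for $\eta=\int_Ig\,dW$. The equation $\cA_\kappa\zeta=Z[\eta]$ on $I$ says that $\eta-\int_I\zeta\,dW-\int_I\kappa\zeta$ is $\cF_s$-measurable, which is \eqref{BSDE}. So the first assertions follow from the $L^2$ theory of Lipschitz BSDEs \cite{PP}. By It\^o's formula, $Y_s=\E_s[\mathcal E\eta]$ with $\mathcal E=\exp(-\int_I\kappa\,dW-\frac12\int_I\kappa^2)$. Finally,
\[
|\mathcal E|=\exp\Big(-\int_I\Re\kappa\,dW-\frac12\int_I(\Re\kappa)^2\Big)\exp\Big(\frac12\int_I(\Im\kappa)^2\Big),
\]
and the first factor has conditional mean one.
\end{proof}

\subsection{A region free of spectrum}

\begin{lemma}\label{step}
There is an absolute constant $\delta_0\in(0,1/2]$ with the following property. Let $R\ge1/2$, $|w|\le2R$, $|\Im w|\le R$, $|\theta|\le1/R$ and $|I|\le1$. For a pair $(n,a)$ at the right end $t$ of $I$, put
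\[
d=R\|n-1\|_\infty,\qquad \bar d=R\|n-ab_t\|_\infty,\qquad\e=R\nu,\qquad\delta=d+\bar d+\e .
\]
If $\delta\le\delta_0$, then $\cA^I_{n,a}$ is invertible and $(n,a)$ has a continuation on $I$. The corresponding quantities for its output satisfy
\begin{equation}\label{rec}
d'\le e^{1/2}d+K(\bar d+\e+\delta^2),\qquad\bar d'\le\bar d+K\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=w\theta$, so that $|\kappa|\le2$ and $|\Im\kappa|\le1$. By Remark \ref{normal}, $R\|a-1\|_\infty\le K\delta$. With $\xi=\int_I\pi\,d\tW$, we have
\[
(\cA^I_{n,a}-\cA_\kappa)\pi=w\big(D[(n-1)\xi]-\E_\cdot[(a-1)\xi]D[B]-\E_\cdot[\xi]D[B-1]\big)+(1-w)(c-1)\pi .
\]
By \eqref{bmo}, this operator has norm at most $K\delta$. So for small $\delta_0$ the operator $\cA^I_{n,a}$ is invertible, and its inverse is within $K\delta$ of $\cA_\kappa^{-1}$. All these operators commute with multiplication by indicators of sets in $\cF_s$. They therefore obey the same bounds in the norm $[\,\cdot\,]$.

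For $t'\in I$ we have $\E_{t'}n-b_{t'}\E_{t'}a=\E_{t'}[n-ab_t]+\E_{t'}[a(b_t-b_{t'})]$. Also $[Z[B]]\le2\nu$. Hence
\[
\big[\,wL_{n,a}1-wZ[n-1]\,\big]\le K(\bar d+\e).
\]
The process $p=-(\cA^I_{n,a})^{-1}wL_{n,a}1$ is a continuation. With $\zeta=\cA_\kappa^{-1}Z[n-1]$, it satisfies
\[
[p]\le K\delta,\qquad[p+w\zeta]\le K(\bar d+\e+\delta^2),\qquad \E_s|V-1|^2\le K\delta^2 .
\]
Now write
\[
n'-1=\Big(\E_s[n-1]-\E_s\int_I\kappa\zeta\Big)+\E_s\int_I\theta(p+w\zeta)+\E_s[(n-1)(V-1)].
\]
The first inequality in \eqref{rec} follows from \eqref{sup} and $R|\theta|\le1$. The second follows from
\[
n'-a'b_s=\E_s[(n-ab_t)V]+\E_s[(b_t-b_s)(aV-1)],
\]
whose two terms are bounded by $\bar d(1+K\delta)/R$ and $K\nu\delta$.
\end{proof}

We can now prove the first main result of this section.

\begin{theorem}\label{free}
There is an absolute constant $k_0>0$ such that, if (H0) and (H1) hold, $R\ge1/2$, and
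\[
\nu\le k_0R^{-1}e^{-R^2S^2/2},
\]
then $1-w\cT$ is invertible for all $w$ with $|w|\le2R$ and $|\Im w|\le R$.
\end{theorem}

\begin{proof}
Scale time so that $T=R^2S^2$ and $|\theta|\le1/R$. Cut $[0,T]$ into $J=\lceil T\rceil$ intervals of length at most one. Starting from $(B^2,B)$ at time $T$, we apply Lemma \ref{step} to these intervals from right to left. Let $d_j,\bar d_j,\delta_j$ be the quantities after $j$ steps, so that $d_0\le7\e$ and $\bar d_0=0$. Put $E_j=\e e^{j/2}$. By hypothesis, $E_j\le2k_0$ for $j\le J$.

Suppose $\delta_i\le ME_i\le\delta_0$ for all $i<j$, with $M$ to be chosen. Summing the second inequality in \eqref{rec} gives $\bar d_i\le KM^2E_i^2$ for $i\le j$. The first then gives
\[
e^{-j/2}d_j\le7\e+K\sum_{i<j}e^{-i/2}(\e+M^2E_i^2)\le K\e(1+M^2E_j).
\]
Hence $\delta_j\le K_1E_j(1+M^2E_j)$ for an absolute constant $K_1\ge8$. Take $M=2K_1$, and then take $k_0$ so small that $2k_0M^2\le1$ and $2k_0M\le\delta_0$. Then $\delta_j\le ME_j\le\delta_0$, and the induction continues.

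Thus each of the $J$ intervals carries a continuation and an invertible operator. Lemma \ref{reduce}(ii) and \eqref{AT} complete the proof.
\end{proof}

\begin{remark}
The conditional $L^2$ norm of the variable $\mathcal E$ in Lemma \ref{bsde} involves $|\kappa|$ in place of $|\Im\kappa|$. A perturbation argument on the whole interval based on that norm would not detect the benefit of damping. This is why we propagate the pair $(n,a)$ in $L^\infty$.
\end{remark}

\subsection{Markets with a prescribed spectral point}

We first give a criterion for non-invertibility.

\begin{lemma}\label{symbol}
For $s>0$ and bounded $\cF_s$-measurable $n,a$,
\[
\m(\cA^{[0,s]}_{n,a})\le\essinf|wn+(1-w)c_s| .
\]
\end{lemma}

\begin{proof}
Take $A\in\cF_{s_0}$ with $s_0<s$. For small $h>0$, put $\pi^h=h^{-1/2}1_A1_{(s-h,s]}$, $M=\int_0^\cdot\pi^hdW$ and $V=\int_0^s\pi^hd\tW$. The process $M$ vanishes before $s-h$, its supremum is bounded in $L^4$, and $V-M_s=O(\sqrt h)$. So $nV-\E_{s-h}[n]M_s\to0$ in $L^2$ as $h\to0$, and likewise for $a$. By \eqref{bmo},
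\[
L_{n,a}V=\E_{s-h}[n](\pi^h+\theta M)-\E_{s-h}[a]\,M\,D[B]+o(1)\quad\text{in }\cH([0,s]).
\]
The terms containing $M$ tend to zero, because $\int_{s-h}^s(\theta^2+D[B]^2)\to0$ in $L^2$. Therefore
\[
\|\cA^{[0,s]}_{n,a}\pi^h\|^2\to\E\big[1_A|wn+(1-w)c_s|^2\big],\qquad\|\pi^h\|^2=\mathbb P(A).
\]
The lemma follows, since such sets $A$ approximate every set in $\cF_s$.
\end{proof}

The randomness of the interest rate will be revealed during a final interval of fixed length. The next two lemmas prepare that interval. Let
\[
\mathbb K=\{\kappa\in\mathbb C:\ |\kappa|=1,\ \Im\kappa\ge1/2\}.
\]
Take a constant $\kappa\in\mathbb K$ and a bounded real $\cF_t$-measurable $f$ with $\E f=0$. Solve \eqref{BSDE} on $[0,t]$ with $\eta=f$, and put
\[
\Lambda(f)=Y_0,\qquad q(f)=\E\int_0^tZ[f]\,\zeta\,ds .
\]

\begin{lemma}\label{three}
There is an absolute constant $L$ such that, for each $\kappa\in\mathbb K$, there are bounded real centered $\cF_{1+L}$-measurable $f_1,f_2,f_3$ with two properties. The numbers $\Lambda(f_j)$ span $\mathbb C$ over $\mathbb R$, and the triangle with vertices $q(f_j)$ contains $0$ in its interior.
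\end{lemma}

\begin{proof}
For $g=\sin W_1$, the solution of \eqref{BSDE} is $Y_t=e^{-(1-t)/2}\sin(W_t-\kappa(1-t))$. Thus $\Lambda(g)=-e^{-1/2}\sin\kappa\ne0$ and
\[
q(g)=\int_0^1e^{-(1-t)}\cos(\kappa(1-t))\,\E\cos^2W_t\,dt,\qquad\Re q(g)\ge\frac{\cos1}{2e}.
\]
Let $\beta=\Im\kappa$, and let $G_\chi$ be $\cos(\beta W_L+\chi)$ minus its mean. With $\tau=L-t$, the corresponding $Y_t$ is $e^{-\beta^2\tau/2}\cos(\beta(W_t-\kappa\tau)+\chi)$ minus the same mean. So $|\zeta_t|\le e^{\beta^2\tau/2}$, while $|Z[G_\chi]_t|\le e^{-\beta^2\tau/2}$. It follows that
\[
|q(G_\chi)|\le L,\qquad|\Lambda(G_\chi)-Me^{i\chi}|\le2,\qquad
M:=\tfrac12e^{-\beta^2L/2-i\beta\kappa L},\quad|M|\ge\tfrac12e^{L/8}.
\]
Put $f=g(1+\widehat G_\chi)$, where $\widehat G_\chi$ is the copy of $G_\chi$ built from the increments of $W$ on $[1,1+L]$. Solving \eqref{BSDE} on the two intervals in turn gives
\[
\Lambda(f)=\Lambda(g)(1+\Lambda(G_\chi)),\qquad q(f)=q(g)(1+\Lambda(G_\chi))+\E[g^2]\,q(G_\chi).
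\]
As $L\to\infty$, both $\Lambda(f)/(M\Lambda(g))$ and $q(f)/(Mq(g))$ tend to $e^{i\chi}$, uniformly in $\kappa$ and $\chi$. Take $L$ large and $\chi=2\pi j/3$.
\end{proof}

\begin{lemma}\label{block}
There are absolute constants $L_0>1$ and $\e_0,\delta_1\in(0,1/2]$ with the following property. Let the horizon be $L_0$, let $\theta\in(0,2]$ be constant, and let $\kappa\in\mathbb K$, $w=\kappa/\theta$ and $0<\e\le\e_0$. For every $\lambda\in\mathbb C$ with $|\lambda|\le\delta_1$, there is a real $\cF_{L_0-1}$-measurable $B$ such that
\[
|B-1|\le K\e\theta\le\tfrac12,\qquad\E B=1,\qquad\E B^2=\bar c:=1+\e^2\theta^2,
\]
and $(B^2,B)$ has a continuation $p$ on $[0,L_0]$ with output
\[
n'=a'=\bar c+\e\lambda/w .
\]
Moreover, $B\in L^\infty$ and $p\in\cH([0,L_0])$ depend continuously on $\lambda$.
\end{lemma}

\begin{proof}
Put $L_0=6(1+L)+1$. By compactness, it suffices to treat $(\theta,\kappa)$ in a neighbourhood of a given point $(\theta_0,\kappa_0)\in[0,2]\times\mathbb K$. We keep the $f_j$ of Lemma \ref{three} for $\kappa_0$ fixed.

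\emph{Step 1. A family with six parameters.} Place two copies $\hat f_j,\check f_j$ of each $f_j$ on six disjoint subintervals of $[0,L_0-1]$. For $h=(\hat h,\check h)\in\mathbb R^6$, let $f=\sum_j(\hat h_j\hat f_j+\check h_j\check f_j)$. Both integrands $Z$ and $\zeta$ of a copy vanish outside its own interval. So, for $\kappa=\kappa_0$,
\[
\Lambda(f)=\sum_j(\hat h_j+\check h_j)\Lambda(f_j),\qquad
\big(q(f),\E f^2\big)=\sum_j(\hat h_j^2+\check h_j^2)\big(q(f_j),\E f_j^2\big).
\]
By Lemma \ref{three}, there is $h^0$ with $\hat h^0_j=-\check h^0_j>0$ at which $(\Lambda(f),q(f),\E f^2)=(0,0,1)$.

The derivative of this map at $h^0$ is onto $\mathbb C^2\times\mathbb R$. Indeed, directions with $\hat h=\check h$ move only the first component, and they move it arbitrarily. Directions with $\hat h=-\check h$ move only the other two. The three vectors $(q(f_j),\E f_j^2)$ are independent, because every real relation among the $q(f_j)$ is a multiple of one with positive coefficients.

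\emph{Step 2. The continuation.} Let $B=1+\e\theta f$. The operator $\cG-c$ is a polynomial in $(h,\e,\theta)$ with bounded operator coefficients, and it vanishes at $\theta=0$. Hence
\[
\cA^{[0,L_0]}_{B^2,B}=c+\kappa\theta^{-1}(\cG-c)
\]
is a polynomial in $(h,\e,\theta,\kappa)$. At $\e=0$ it equals the invertible operator $\cA_\kappa$. Also,
\[
wL_{B^2,B}1=\e\kappa\Big(Z[f]+\e\theta\big(Z[f^2]-\E_\cdot[f]Z[f]+\theta\Var_\cdot[f]\big)\Big).
\]
So near $(h^0,0,\theta_0,\kappa_0)$ there is a continuation $p=\e\hat p$, with $\hat p$ smooth in all parameters. At $\e=0$ we have $\hat p=-\kappa\zeta$, where $\zeta=\cA_\kappa^{-1}Z[f]$.

\emph{Step 3. The output.} Put $\widehat V=\int\hat p\,d\tW$, so that $V=1+\e\widehat V$. Direct calculation gives
\begin{align*}
F_1&:=\frac{w(n'-\E B^2)}{\e}=\kappa\,\E\Big[\int\hat p\,ds+\e(2f+\e\theta f^2)\widehat V\Big],\\
F_2&:=\frac{n'-a'}{\e^2\theta}=\theta\,\E f^2+\E[fB\widehat V].
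\end{align*}
The right sides are smooth also at $\e=0$ and at $\theta=0$. From $f=\Lambda(f)+\int\zeta\,dW+\kappa\int\zeta\,ds$ we get
\[
\kappa\,\E\int\zeta\,ds=-\Lambda(f),\qquad\kappa\,\E\Big[f\int\zeta\,ds\Big]=\E f^2-q(f).
\]
So at $\e=0$ we have $F_1=\kappa\Lambda(f)$ and $F_2=(\theta-\kappa)q(f)$. Both factors $\kappa$ and $\theta-\kappa$ are nonzero. By Step 1 and the implicit function theorem, the equation $(F_1,F_2,\E f^2)=(\lambda,0,1)$ has a solution $h$ that is smooth in $(\lambda,\e,\theta,\kappa)$ near $(0,0,\theta_0,\kappa_0)$. This proves the lemma.
\end{proof}

The second main result of this section is a converse to Theorem \ref{free}.

\begin{theorem}\label{point}
There is an absolute constant $K_0$ with the following property. Let $T>0$, $|w|\ge1/2$, $\Im w\ge|w|/2$ and $|w|S\ge K_0$. Then there is a market with $r>0$, $\sigma\equiv1$ and $\theta\equiv S/\sqrt T$ that satisfies (H0) and (H1) with
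\[
\nu=K_0|w|^{-1}e^{-(\Im w)^2S^2/2},
\]
and for which $1/w$ belongs to the spectrum of $\cT$.
\end{theorem}

\begin{proof}
Scale time so that $\theta=1/|w|\in(0,2]$ and $T=|w|^2S^2$. Then $\kappa=w\theta\in\mathbb K$. With $\beta=\Im\kappa$, we have $\beta^2T=(\Im w)^2S^2$.

\emph{Step 1. A singular solution of the Burgers equation.} For $t>0$ and $x\in\mathbb R$, let
\[
\phi(t,x)=e^{i\beta x+(\beta^2/2+i\beta\kappa)t},\qquad
y(t,x)=1+\frac{i\beta}{\kappa-\theta}\,\frac{\phi}{1-\phi}.
\]
Note that $|\phi|=e^{-\beta^2t/2}<1$. The function $\psi=e^{-\kappa x-\kappa^2t/2}(1-\phi)$ solves $\psi_t+\frac12\psi_{xx}=0$. Its Cole--Hopf transform $v=-\psi_x/\psi$ solves $v_t+\frac12v_{xx}=vv_x$ and equals $\theta+(\kappa-\theta)y$. Hence
\begin{equation}\label{burgers}
y_t+\tfrac12y_{xx}=\big[\theta+(\kappa-\theta)y\big]y_x .
\end{equation}
We have $\Im v=\beta\Re\frac1{1-\phi}>\beta/2$ and $\beta\le|\kappa-\theta|\le3$, so $|y|\ge1/12$. It follows that $|1/y-1|\le24|\phi|$ when $|\phi|\le1/2$. For each $s>0$, both $y$ and $y_x$ are bounded on $t\ge s$. On the other hand,
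\begin{equation}\label{blow}
\sup_x|y(s,x)|\to\infty\qquad\text{as }s\downarrow0 .
\end{equation}

\emph{Step 2. The market.} Put $t_1=T-L_0$, $\e=48\delta_1^{-1}e^{-\beta^2t_1/2}$ and $\bar c=1+\e^2\theta^2$. If $K_0$ is large, then $t_1>0$ and $\e\le\e_0$, so $\bar c\le2$. The random variable
\[
\lambda=\frac{\bar c}{\e}\Big(\frac1{y(t_1,W_{t_1})}-1\Big)
\]
satisfies $|\lambda|\le\delta_1$ and is independent of the increments of $W$ on $[t_1,T]$. Apply Lemma \ref{block} to these increments, conditionally on $\cF_{t_1}$. We obtain an $\cF_{T-1}$-measurable $B$ with
\[
b=1,\quad c=\bar c,\quad D[B]=\theta\qquad\text{on }[0,t_1].
\]
We also obtain a continuation of $(B^2,B)$ on $[t_1,T]$ whose output $(n,n)$ satisfies
\begin{equation}\label{match}
wn+(1-w)\bar c=\bar c/y(t_1,W_{t_1}).
\end{equation}
Let $r=1+1_{(T-1,T]}\log B$. This rate is adapted, bounded and positive, and $\exp\int_0^Tr\,ds$ is a constant multiple of $B$. The oscillation of $\int_0^Tr\,ds$ is at most $K\e\theta\le K|w|^{-1}e^{-\beta^2T/2}$, as required.

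\emph{Step 3. Continuation up to the singularity.} Fix $s\in(0,t_1)$. On $[s,t_1]$, with $y$ and $y_x$ evaluated along $W$, define the bounded processes
\[
U_t=\frac{1}{y(s,W_s)}\exp\Big((\theta-\kappa)\int_s^ty_x\Big),\qquad V=yU,\qquad p=y_xU,\qquad
N=\frac{\bar c}{w}\big[U-(1-w)V\big].
\]
Then $V_s=1$, and \eqref{burgers} gives $dV=p\,d\tW$. Since $dU=(1-w)\theta p\,dt$, we have
\[
w\,dN=-(1-w)\bar c\,p\,dW .
\]
So $N$ is a martingale, and $N_{t_1}=nV_{t_1}$ by \eqref{match}. Therefore, on $[s,t_1]$,
\[
wL_{n,n}V_{t_1}=w\big(D[N_{t_1}]-\theta N\big)=wZ[N_{t_1}]=-(1-w)\bar c\,p .
\]
Thus $p$ is a continuation of $(n,n)$. Its output is $(N_s,N_s)$, and $wN_s+(1-w)\bar c=\bar c/y(s,W_s)$. We apply Lemma \ref{reduce}(i) twice and then Lemma \ref{symbol}. As $W_s$ has full support, we get
\[
\m\big(\cA^{[0,T]}_{B^2,B}\big)\le\frac{\bar c}{\sup_x|y(s,x)|}.
\]
By \eqref{blow}, the left side is zero. By \eqref{AT}, $1-w\cT$ is not invertible.
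\end{proof}

\section{The convergence of best-response iterations}

We now apply the spectral results to two ways of revising a strategy. Recall that a subset of $\cH$ is residual if it contains a dense $G_\delta$ set.

\subsection{Revision of the open-loop strategy}

\begin{theorem}\label{main}
There are absolute constants $k_1,K_2>0$ such that the following hold for all $T>0$, $x_0\in\mathbb R$ and $\gamma\ge0$. For $\alpha\in(0,1]$, put
\[
\nu_\alpha(S)=\exp\Big\{-\frac{S^2}{2(2-\alpha)^2}\Big\}.
\]
\begin{itemize}
\item[(i)] Suppose (H0) and (H1) hold with $\nu\le k_1\nu_\alpha(S)$. Then, from every $u^0\in\cH$, the iteration \eqref{iter} converges to $u^*$ geometrically in $\cH$.
\item[(ii)] Let $S\ge K_2$. There is a market with $r>0$ and constant $\theta,\sigma$, satisfying (H0) and (H1) with $\nu=K_2\nu_\alpha(S)$, in which
\[
\limsup_{j\to\infty}\|u^j-u^*\|^{1/j}>1
\]
for a residual set of initial strategies $u^0$.
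\item[(iii)] Let $S\ge K_2$. There is a single market of the same type, with $\nu=K_2e^{-S^2/8}$, in which the conclusion of (ii) holds for every $\alpha\in(0,1]$. In this market, for any variable step sizes $\alpha_j\in(0,1]$ with $\sum_j\alpha_j=\infty$, the iterates are unbounded for a residual set of $u^0$.
\end{itemize}
\end{theorem}

\begin{proof}
The spectrum of $\cT_\alpha=1-\alpha+\alpha\cT$ consists of the numbers $1-\alpha+\alpha z$, with $z$ in the spectrum of $\cT$. Such a number has modulus at least one exactly when $z\ne0$ and $w=1/z$ lies in the disc
\[
\Big|w-\frac{1-\alpha}{2-\alpha}\Big|\le\frac1{2-\alpha}.
\]
The modulus exceeds one when $w$ is an interior point.

(i) Put $R=1/(2-\alpha)\in(1/2,1]$. On the disc we have $|w|\le1\le2R$ and $|\Im w|\le R$. With $k_1=k_0$, Theorem \ref{free} gives $\rho(\cT_\alpha)<1$.

(ii) For $S\ge2$, the point
\[
w=(1-S^{-2})\,\frac{1-\alpha+i}{2-\alpha}
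\]
is interior to the disc. It satisfies $|w|\ge1/2$, $\Im w\ge|w|/2$ and $(\Im w)^2S^2\ge R^2S^2-2$. For large $K_2$, Theorem \ref{point} gives a market of the required type with $\rho(\cT_\alpha)>1$. If $1<\varrho<\rho(\cT_\alpha)$, the real operators $\varrho^{-j}\cT_\alpha^j$ are unbounded in norm. By the Banach--Steinhaus theorem, their orbits are unbounded for a residual set of initial errors.

(iii) Apply Theorem \ref{point} with $w=(1-S^{-2})(1+i)/2$. Then $z=1/w$ has $\Re z>1$, so
\[
|1-\alpha+\alpha z|\ge1+\alpha(\Re z-1)>1
\]
for every $\alpha$. For variable steps, the norm of $\cT_{\alpha_j}\cdots\cT_{\alpha_0}$ is at least $\prod_{i\le j}(1+\alpha_i(\Re z-1))$, which tends to infinity. We conclude as in (ii).
\end{proof}

The choice $\alpha_j=1/(j+1)$ in (iii) is fictitious play, in which each self responds to the average of all earlier responses. We next determine how slow the undamped iteration can be when the interest rate is almost deterministic.

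\begin{theorem}\label{rate}
Fix $T,S>0$. Let $\rho^*(S,\nu)$ be the supremum of $\rho(\cT)$ over all markets satisfying (H0) and (H1). Then $\rho^*(S,0)=0$, and
\[
\rho^*(S,\nu)=(1+o(1))\,\frac{S}{\sqrt{2\log(1/\nu)}}\qquad\text{as }\nu\downarrow0 .
\]
\end{theorem}

\begin{proof}
For $\nu=0$, Theorem \ref{free} applies with every $R\ge1/2$. For small $\nu>0$, let $R_-$ and $R_+$ be the values of $R$ at which $\nu Re^{R^2S^2/2}$ equals $k_0$ and $K_0$, respectively. Theorem \ref{free} gives $\rho^*\le1/R_-$. Theorem \ref{point} with $w=iR_+$ gives $\rho^*\ge1/R_+$. Both $R_-$ and $R_+$ are asymptotic to $\sqrt{2\log(1/\nu)}/S$.
\end{proof}

\subsection{Revision through the equilibrium operator}

Let $P_t=\E^{\mathbb Q}_t[1/B]$, and write $dP=P\varsigma\,d\tW$. Up to a constant factor, $P$ is the discounted price of the zero-coupon bond maturing at $T$. This bond is replicated by holding the fraction $\Theta^*=\varsigma/\sigma$ of wealth in the risky asset. Adding a constant to $X_T$ does not change \eqref{Gamma}, so in equilibrium any extra initial wealth is put into the bond. In the language of \cite{W}, $\Theta^*$ is the feedback part of the open-loop equilibrium operator.

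Write strategies as $u^j=\Theta^*X^j+\varphi^j$, where $X^j$ is the wealth generated by $u^j$. Let each self add its optimal deviation to $\varphi$:
\begin{equation}\label{iter2}
\varphi^{j+1}=\varphi^j+(\cR u^j-u^j).
\end{equation}
The deviations and the fixed point are the same as before. The difference is that wealth produced by the revisions of earlier selves now goes into the bond at once.

\begin{theorem}\label{feedback}
There is an absolute constant $K_3$ such that, if (H0) and (H1) hold with $\nu\le1$, then for every $\varphi^0\in\cH$ the iteration \eqref{iter2} is well defined and
\[
\limsup_{j\to\infty}\|u^j-u^*\|^{1/j}\le K_3\nu .
\]
In particular, it converges for $\nu<\min(1,1/K_3)$, whatever the value of $S$.
\end{theorem}

\begin{proof}
Let $I$ be an interval with $h:=\|\theta\|_\infty\sqrt{|I|}\le1$. We have $|P-1|\le2\nu$ and $P\ge e^{-1}$. It\^o's formula for $(P-1)^2$ therefore gives $\|\varsigma1_I\|_*\le K\nu$. In particular, $\|\varsigma\|_*<\infty$.

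Let $V=x_0+\int_0^\cdot\pi\,d\tW$. The discounted version of $\varphi$ is $\psi=\pi-\varsigma V$, and
\[
d(V/P)=P^{-1}\psi\,\big(dW+(\theta-\varsigma)\,dt\big).
\]
By \eqref{bmo}, $\pi\mapsto\psi$ is an affine homeomorphism of $\cH$. In the variable $\psi$, each step of \eqref{iter2} multiplies the error by the bounded operator
\[
\widehat\cT\psi=\psi-c^{-1}\big(D[B\xi]-\E_\cdot[\xi]D[B]\big),\qquad
\xi=\int_0^TP^{-1}\psi\,\big(dW+(\theta-\varsigma)\,ds\big).
\]
If $\psi$ vanishes after $t$, then $\xi$ is $\cF_t$-measurable, and $\widehat\cT\psi$ also vanishes after $t$. So $\widehat\cT$ is block triangular for every partition of $[0,T]$. Its spectral radius is at most the largest norm of a diagonal block.

For $\psi$ supported in $I$, \eqref{bmo} gives $\|\xi-\int_I\psi\,dW\|_2\le K(\nu+h)\|\psi\|$. Moreover,
\[
D[B\xi]-\E_\cdot[\xi]D[B]=Z[\xi]+D[(B-1)\xi]-\E_\cdot[\xi]D[B-1],
\]
and the last two terms have norm at most $K\nu\|\xi\|_2$ in $\cH(I)$. Since $|c^{-1}-1|\le K\nu$, the diagonal block on $I$ has norm at most $K(\nu+h)$. Refining the partition gives $\rho(\widehat\cT)\le K\nu$.
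\end{proof}

\begin{remark}
The triangular form of $\widehat\cT$ says that errors travel only backward in time, as they do for a deterministic interest rate. For large $S$, Theorem \ref{feedback} applies to the very markets in which \eqref{iter} diverges. So the feedback representation of \cite{W}, besides describing the equilibrium, can decide whether best responses find it.
\end{remark}

\section{Concluding remarks}

Under (H0) and constant risk aversion, the open-loop equilibrium is always unique, but it need not be stable under best response. For large $S$, we have found the amount of interest rate risk at which stability can first be lost, up to absolute constants and for every step size.

These are worst-case results. The unstable markets are tuned to a chosen spectral point, and we do not claim that instability is typical among markets or that it occurs in a standard short rate model. The absolute constants have not been computed, and Theorem \ref{main}(ii) does not cover small $S$. We also do not know whether \eqref{iter2} can diverge for large $\nu$, or how the threshold changes under state-dependent risk aversion.

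\end{document}
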